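# Separating Selection from Measurement: Identifiable Disease Evidence from $K+1$ Unharmonized Cohorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clinical cohorts differ in whom they enroll and in how they record them, and unlabeled data confound the two. We give every cohort its own unknown nonlinear measurement map for each modality, and its own unknown state-dependent selection weights of finite rank across modalities. The shared physiology has no parametric form. For almost every physiological mechanism with $K$ hidden disease states, we prove that $K+1$ cohorts with diverse enrollment determine common latent coordinates. If selection is multiplicative across modalities and varies sufficiently in two of them, the same cohorts determine the state posteriors, the relative selection weights and the conditional disease evidence. These conclusions extend to further cohorts with new instruments. They require no labels, paired subjects, reference modality, anchor regions or conditional independence of the modalities given the state. The count is sharp: with $K$ cohorts, neither common coordinates nor state posteriors are ever identified. Gaussian mechanisms are among the exceptions, because for them a calibration offset is indistinguishable from selection.

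## 1 Introduction

When a marker is distributed differently in two hospitals, the hospitals may have enrolled different patients, or they may have measured similar patients with different instruments. A change of instrument should be undone before the data are pooled. A change of enrollment should not, since matching the two distributions would then distort real physiological differences. Comparing patients in the same disease state would help, but the state is unobserved, and enrollment also alters the distribution within each state.

Zhu et al. [1] describe both effects in one generative model for medical multimodal data. They define *conditional disease evidence*, the part of the state log-likelihood ratio that survives conditioning on the statistic through which enrollment acts. They identify it under three premises: acquisition is fixed, common latent coordinates are given, and every state is Gaussian in those coordinates. Their experiments show why these premises matter. Their two intensive-care databases differ in measurement as well as selection, and their failure to recover states from learned coordinates is confounded with a change of site. We therefore ask: *can selection and measurement be told apart from unlabeled records alone, when both are unknown and both change from cohort to cohort?*

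We show that multimodality makes this possible. In correct coordinates, each cohort density is a combination of the same $K$ functions, with the selection weights as coefficients. For $K+1$ cohorts these functions can be eliminated, leaving

$$\det[\,W(z),\ p(z)\,]=0,$$

where $W$ is the matrix of weights and $p$ is the vector of cohort densities. Instruments act on one modality at a time, and the weights are built from finitely many single-modality functions. On an $n\times n$ grid spanning two modalities, a false explanation thus has $O(n)$ free parameters and must satisfy $n^2$ equations. For almost every physiology it cannot. This fixes the coordinates and the column space of $W$. A second, algebraic argument recovers the individual columns, and with them the states.

We prove three things. (i) Almost every mechanism has a linear-independence property that we call freeness (Theorem 1). (ii) For a free mechanism, $K+1$ cohorts identify common coordinates (Theorem 2) and then the states, the selection and the evidence (Theorem 3). (iii) No smaller number of cohorts gives these conclusions (Proposition 2).

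## 2 Related work

### 2.1 Harmonization and domain translation

ComBat removes location and scale effects of the site [2]. Luo and Wei [3] identify such effects together with unknown Gaussian subtypes. Zhang et al. [4] combine location–scale changes with label shift, using a labeled source. Wang et al. [5] allow domain-specific linear loadings under label shift, with source outcomes and a reference modality whose loading is common to all domains. Maps between unpaired domains have been identified from asymmetry when they are linear [6], from several matched conditional distributions [7], and from Jacobian sparsity with a paired sample [8]. Here the maps are nonlinear, every modality changes, and no subpopulation is known to have the same law in two cohorts.

### 2.2 Latent classes under distribution shift

Hidden classes are identifiable from conditionally independent measurements [9], [10]. Varying only the class proportions gives partial identification [11], which anchor regions [12] or marginal independences [13] can sharpen to point identification. Sparse joint shift lets labels and some features shift together, given a labeled source [14], [15]. The multi-population results assume one observation space with one meaning. The closest work is [1], whose model and target we adopt.

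### 2.3 Identifiable multimodal representations

Auxiliary-variable methods use several environments that share one observation map [16]. Multi-view methods recover shared content within a population [17], [18]. To our knowledge, no earlier result identifies nonlinear cohort-specific measurement jointly with state-dependent selection when the states are hidden and nonparametric.

We build on the classical fact that cross-product ratios are unchanged by reweighting each variable separately [19]. The triangular form in Lemma 1 underlies the block ambiguities discussed in [1], [17]. Theorem 1 uses the covering argument behind Bulinskaya's lemma [20] and Ax's theorem on exponentials [21].

## 3 Problem formulation

**Data-generating model.** There are $M\ge2$ modalities and a hidden state $S\in\{0,\dots,K-1\}$, with $K\ge2$. As in the information lattice of [1], the latent vector $Z\in\mathbb R^d$ has one block $Z_I$ for each nonempty $I\subseteq[M]$. Modality $m$ sees $Z^{(m)}=(Z_I)_{I\ni m}$, and $Z_{\{m\}}$ is its *private block*.

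The latent space is a *product domain* $\mathcal Z=\prod_I\mathcal Z_I$, in which each factor is a connected open subset of a Euclidean space, possibly a single point. A *box* is a product of nonempty connected open subsets of the factors. We assume that the private blocks of modalities 1 and 2 have positive dimension.

A *product function* has the form $\prod_m f_m(z^{(m)})$ with continuous $f_m$. A function has *finite rank* if it is a finite sum of product functions. No bound on the number of terms is imposed.

**Selection and measurement.** Each cohort $e$ in a finite set $\mathcal E$ has latent density

$$p_e(s,z)=w_{es}(z)\,h_s(z),\qquad p_e(z)=\sum_s p_e(s,z).\tag{1}$$

The shared *mechanism* $h=(h_s)$ consists of arbitrary positive continuous functions. The *selection weights* $w_{es}$ are positive and have finite rank. They include every positive continuous function of background variables recorded in one modality, and every exponential tilt. The cohort records

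$$X^{(m)}=g_{em}\big(Z^{(m)},\xi_{em}\big),\tag{2}$$

where $g_{em}$ is an unknown $C^1$ diffeomorphism onto the sample space $\mathcal X_{em}$ of that modality. The private variations $\xi_{em}$ are independent of each other and of $(S,Z)$. They have positive continuous densities on connected open sets, and their laws and dimensions may depend on $e$.

**Problem.** We observe the law of $X$ in each cohort. Two models are *equivalent* if they have the same sample spaces and the same observed laws. Primes denote a second model. Both $Z$ and $Z'$ are then functions of the record.

Let $\mathcal E_{\rm src}\ni0$ be the source cohorts. The *selection statistic* is $U=(w_{es}(Z)/w_{0s}(Z))_{e\in\mathcal E_{\rm src},\,s}$, and the conditional disease evidence is

$$T_s=\log\frac{P_0(S=s\mid Z)}{P_0(S=0\mid Z)}-\log\frac{P_0(S=s\mid U)}{P_0(S=0\mid U)}.\tag{3}$$

By Bayes' rule, this is the target of [1] when the states are Gaussian. Cohort 0 can be replaced by any cohort whose ratios $w_{es}/w_{0s}$ are functions of $U$, because both terms then change by the same amount.

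Write $W=(w_{es})$. We single out $K+1$ sources $e=0,\dots,K$, called the *core*, and write $W_{\rm c}$ for their rows. Their enrollment odds ratios are

$$\rho_{es}=\frac{w_{es}\,w_{00}}{w_{e0}\,w_{0s}},\qquad 1\le e\le K,\quad 1\le s\le K-1 .$$

The following assumptions are placed on the true model only.

- **(A1)** The mechanism is free (Definition 1).
- **(A2)** On a dense subset of $\mathcal Z$, any $K$ rows of $W_{\rm c}$ are linearly independent.
- **(A3)** The core weights are product functions. When private block 1 or 2 ranges over any nonempty open set, with all other blocks fixed, the $\rho_{es}$ satisfy no nonzero polynomial equation of degree at most $K(K+1)$. The set $\mathcal Z^\circ$ on which no two columns of $W_{\rm c}$ are proportional is connected.

Generic differences in prevalence already give (A2). Assumption (A3) implies (A2). It holds for almost all tilts $w_{es}=\exp(\eta_{es}+\kappa_{es}^\top\Gamma^\top z)$, the selection family of [1], whenever the full-column-rank matrix $\Gamma$ loads on private blocks 1 and 2. A single column suffices (Appendix A.8).

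### 3.1 Exact examples of confounding and separation

**A Gaussian offset looks like selection.** Let state $s$ in cohort $e$ have law $\mathcal N(\mu_{es},\Sigma_s)$. Add a vector $c_e$ to $Z$ and subtract it inside the measurement maps. The records are unchanged, and the new means $\mu_{es}+c_e$ stay in the same family. With at least $d+1$ sources, the offsets can be chosen so that the mean contrasts of state 0 span $\mathbb R^d$. Then $U'$ determines $Z'$, and $T'=0$. Without further restrictions, every such Gaussian model is therefore equivalent to one with no disease evidence.

**A nonlinear coupling separates them.** Let two modalities see scalars $x$ and $y$, let $K=2$, and set

$$\log h_s=xy+\big(x^3+(s+1)x^2\big)y^2-x^6-y^6.\tag{4}$$

Take three cohorts with $w_{e0}$ constant and $w_{e1}/w_{e0}$ equal to $1$, $e^{x+y}$ and $e^{1-7(x+y)}$. The third cohort reverses the enrollment pattern of the second. Assumptions (A1)–(A3) hold (Appendix A.8). The evidence is $x^2y^2$ minus a function of $x+y$, and Theorem 3 identifies it whatever the six measurement maps are.

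## 4 Identifying disease evidence without fixing acquisition

We first isolate the property of the mechanism that distinguishes the two examples. We then recover the coordinates, recover the states, and show that the cohort count cannot be lowered. Appendix A contains all proofs.

### 4.1 Mechanisms that selection cannot imitate

A map $\phi:\Omega\to\mathcal Z$ between product domains is *modality-wise* if $\phi(\omega)^{(m)}$ depends only on $\omega^{(m)}$, for every $m$. It is a *readout* if it is also $C^1$ and every diagonal block $\partial\phi_I/\partial\omega_I$ is surjective at every point. Readouts are the candidate ways of reading physiology from records.

**Definition 1.** The mechanism is *free* if, for all readouts $\phi_1,\dots,\phi_L$ on a common product domain with pairwise disjoint images, and all finite-rank functions $c_{js}$,

$$\sum_{j=1}^L\sum_s c_{js}\cdot(h_s\circ\phi_j)\equiv0\quad\Longrightarrow\quad c_{js}\equiv0\ \text{ for all }j,s.\tag{5}$$

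A *local symmetry* consists of readouts $\phi,\tilde\phi$ on a common domain and states $s,t$, with $(\phi,s)\ne(\tilde\phi,t)$, such that $(h_s\circ\phi)/(h_t\circ\tilde\phi)$ is a product function. Translation is a local symmetry of a Gaussian.

**Theorem 1 (Almost every mechanism is free).**

*(i) Let $h^0$ be any $C^1$ mechanism. Let $G_0,\dots,G_{K-1}$ be independent centred Gaussian processes on $\mathcal Z$ with $C^1$ paths, each with nonsingular covariance on every finite set of distinct points. Then $h_s=h^0_se^{G_s}$ is free almost surely.*

*(ii) Suppose that all latent coordinates are private and each $\log h_s$ has finite rank. Then $h$ is free if and only if it has no local symmetry.*

Part (i) applies to a squared-exponential process of any positive amplitude. Its exceptional event does not depend on the selection weights or the instruments, which may be chosen adversarially afterwards. Part (ii) gives an explicit criterion for a class that contains all polynomial log-densities.

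### 4.2 Recovering common coordinates

**Theorem 2 (Harmonization from $K+1$ cohorts).** *Assume (A1) and (A2). Every equivalent model with $K'\le K$ states has $K'=K$, and there is a single readout $\phi:\mathcal Z'\to\mathcal Z$ such that*

$$Z=\phi(Z')\quad\text{in every cohort.}$$

*In particular $d'\ge d$. If $d'=d$, then $\phi$ is a diffeomorphism.*

The content of the theorem is that $\phi$ does not depend on the cohort. The numbers $K$ and $d$ are identified by minimizing first the number of states and then the dimension. In any such minimal explanation, two records from different hospitals have the same latent value exactly when they have the same true physiology. Cohorts outside the core need no diversity condition.

### 4.3 Recovering states, selection and evidence

**Theorem 3 (Identifiable evidence under selection and measurement).** *Assume (A1) and (A3). Consider an equivalent model with $K'\le K$ whose core weights are product functions. There is one permutation $\sigma$ such that, in every cohort,*

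$$P'_e(S'=t\mid X)=P_e(S=\sigma(t)\mid X).$$

*If also $d'\le d$, then with $\phi$ from Theorem 2,*

$$\frac{w'_{et}}{w'_{0t}}=\frac{w_{e\sigma(t)}}{w_{0\sigma(t)}}\circ\phi,\qquad T'_t=T_{\sigma(t)}-T_{\sigma(0)}\quad\text{almost surely in every cohort.}$$

The proof of Theorem 2 determines the column space of $W(z)$, up to row scaling. Within that space, a vector of product functions must be proportional to one of the true columns (Lemma 4). This step takes the place of anchors and of parametric assumptions on the states.

The theorem also determines the prevalences and aligns the states across cohorts. It covers an unlabeled target with new instruments. If the target's relative selection depends only on $U$ and the state, the recovered $T$ is that target's own conditional evidence.

When (A3) fails, anchors give a second route. Call a model *anchored* if three conditions hold: the source rows of $W(z)$ have rank $K$ everywhere, their column space determines the value of $U$, and $\sup P_0(s\mid z)=1$ on every level set of $U$ for every $s$.

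**Proposition 1 (General selection with anchors).** *Assume (A1) and (A2), and let the true model be anchored. The conclusions of Theorem 3 hold for every equivalent anchored model with $K'\le K$ and $d'\le d$.*

For constant weights, this extends the anchor argument of [12] to domains with different instruments, at the cost of one more domain and a free mechanism.

### 4.4 Limits of identification

**Proposition 2 (Sharpness).**

*(i) Take any model with at most $K$ cohorts, and any diffeomorphisms $\gamma_e$ of $\mathcal Z$ that act on each block separately. There is an equivalent $K$-state model with product weights in which $Z'=\gamma_e(Z)$ in cohort $e$. Even for fixed $\gamma_e$, the state posteriors are not unique.*

*(ii) If all weights depend only on $z^{(1)}$, then for any finite number of cohorts there is an equivalent model with weights of the same form and different state posteriors.*

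Thus $K+1$ is the exact threshold in Theorems 2 and 3. A binary disease requires three cohorts. Part (ii) explains why (A3) asks for variation in two modalities.

## 5 Conclusion

For almost every physiology, dependence between modalities separates selection from measurement. The price is one cohort more than the number of disease states. Under multiplicative and sufficiently varied enrollment, any minimal model with product weights that reproduces the cohort laws recovers the conditional evidence from raw records. The results suggest an architecture with cohort-specific invertible encoders, shared state densities, and log selection weights that are additive across modalities.

These are population statements, and we give no rates or experiments. They require invertible measurement, finite-rank selection and a number of states that is not overspecified. Gaussian mechanisms and conditionally independent modalities are not free, and we expect estimation to be difficult near them. Quantifying that difficulty is the natural next problem.

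## Appendix A: Full statements and proofs

### A.1 Two preliminary facts

Finite-rank functions form an algebra. Composition with a continuous modality-wise map preserves both finite-rank functions and product functions.

**Lemma 1.** *Block $I$ of a modality-wise map depends only on the blocks $I'\supseteq I$. Hence readouts are submersions, and in particular open maps. If $\psi$ is a modality-wise $C^1$ diffeomorphism with modality-wise inverse, then its diagonal Jacobian blocks are invertible and $|\det D\psi|$ is a product function.*

*Proof.* If $I'\not\supseteq I$, choose $m\in I\setminus I'$. Output block $I$ is a function of $\omega^{(m)}$, which omits $\omega_{I'}$. So the Jacobian is block triangular, and it is surjective when its diagonal blocks are.

By triangularity and the chain rule, the diagonal blocks of $D\psi$ and $D\psi^{-1}$ are mutually inverse. Thus $|\det D\psi|=\prod_I|\det\partial\psi_I/\partial\omega_I|$, and factor $I$ is a function of $\omega^{(m)}$ for any $m\in I$. ∎

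**Lemma 2.** *Let $N(t)$ be a matrix with finitely many columns, whose entries lie in an algebra of real functions containing the constants. Suppose its rank is maximal at $t_0$. Then every null vector of $N(t_0)$ extends to a vector with entries in the algebra that is a null vector of $N(t)$ for every $t$.*

*Proof.* Let $q$ be the maximal rank. The case $q=0$ is trivial. Otherwise choose a $q\times q$ submatrix $N_0$ invertible at $t_0$, and let $N_1$ be the rest of those rows. For constant $y$, consider the vector $(-\operatorname{adj}(N_0)N_1y,\ \det(N_0)\,y)$. Its product with any row of $N$ is a combination of bordered determinants of order $q+1$, which vanish identically. At $t_0$ these vectors exhaust the null space. ∎

### A.2 Proof of Theorem 1(i)

*Reduction to a finite system.* Suppose (5) fails. Shrink the domain so that some coefficient $c_{j_0s_0}$ has no zeros. Freeze every block except private blocks 1 and 2, which we denote by $u$ and $v$. By Lemma 1,

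$$\phi_j(u,v)=(\gamma_j(u),\delta_j(v),\zeta_j),$$

where $\gamma_j,\delta_j$ are submersions into the two private blocks of $\mathcal Z$ and $\zeta_j$ is constant.

The level sets of $\gamma_j$ and $\delta_j$ are nowhere dense. For any $n$, we can therefore choose $u_1,\dots,u_n$ on which every $\gamma_j$ is injective, and $v_1,\dots,v_n$ on which every $\delta_j$ is injective. The images of the $\phi_j$ are disjoint, so the $Ln^2$ points $z_{jik}=\phi_j(u_i,v_k)$ are distinct.

Let $R$ bound the ranks of the coefficients. Then $c_{js}(u_i,v_k)=\langle a_{jsi},b_{jsk}\rangle$ for vectors in $\mathbb R^R$, and

$$F_{ik}(\theta):=\sum_{j,s}\langle a_{jsi},b_{jsk}\rangle\,h_s(z_{jik})=0,\qquad 1\le i,k\le n.\tag{6}$$

Here $\theta$ lists these vectors and the values $\gamma_j(u_i),\delta_j(v_k),\zeta_j$. It has $N\le nL(2KR+d)$ real coordinates. It lies in the nonrandom open set $\Theta$ on which the $z_{jik}$ are distinct points of $\mathcal Z$ and all coefficients with index $(j_0,s_0)$ are nonzero.

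Fix $n>L(2KR+d)$, so that $N<n^2$. There are countably many choices of $(L,R,j_0,s_0)$, and $\Theta$ is a countable union of closed cubes. It suffices to show that $F$ almost surely has no zero in one such cube $Q$.

*The system has no solution.* For $\theta\in Q$, the vector $(\log h_s(z_{jik}))$ is a nondegenerate Gaussian whose mean and covariance are continuous in $\theta$. By compactness, the joint density of the values $h_s(z_{jik})$ is at most

$$C\prod_\ell f(t_\ell),\qquad f(t)=t^{-1}e^{-c\log^2t},$$

with $C,c>0$ independent of $\theta$. The function $f$ is bounded and integrable on $(0,\infty)$.

Each value $h_{s_0}(z_{j_0ik})$ occurs in exactly one equation of (6), with a coefficient bounded away from zero on $Q$. Integrating over these $n^2$ values first gives

$$P\big(\|F(\theta)\|_\infty\le\varepsilon\big)\le C'\varepsilon^{n^2}\qquad(\theta\in Q).$$

Take an $\varepsilon$-net of $Q$ with $O(\varepsilon^{-N})$ points. If $F$ is $\Lambda$-Lipschitz on $Q$ and has a zero there, then $\|F\|_\infty\le\Lambda\varepsilon$ at a point of the net. This has probability $O(\varepsilon^{n^2-N})$, which tends to zero with $\varepsilon$. Since $F$ is $C^1$, it is $\Lambda$-Lipschitz on $Q$ for some integer $\Lambda$. A countable union completes the proof. ∎

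### A.3 Proof of Theorem 1(ii)

We use the following consequence of Ax's theorem [21].

> If analytic germs $f_1,\dots,f_n$, in any number of variables, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

Call a function *additive* if it is a sum of single-modality functions.

**Lemma 3.** *Let $k_j$ and $c_j$ be finitely many finite-rank functions on a product domain $\prod_m\Omega_m$ with only private blocks. Suppose no difference $k_i-k_j$, $i\ne j$, is additive on any box. If $\sum_jc_je^{k_j}\equiv0$, then every $c_j\equiv0$.*

*Proof.* Suppose otherwise, and shrink the domain so that some $c_j$ has no zeros.

*Reduction to analytic factors.* Collect all single-modality factors in continuous maps $\Phi_m:\Omega_m\to\mathbb R^N$. The relation says that $F=\sum_jC_je^{P_j}$, with $C_j,P_j$ multilinear, vanishes on $\prod_m\Phi_m(\Omega_m)$. For $m=1,\dots,M$ in turn, replace the $m$th factor of this product by the largest set $V_m$ for which $F$ still vanishes on the product. Each $V_m$ is the common zero set of a family of analytic functions.

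On a connected analytic manifold, such a zero set is a countable union of analytic submanifolds. We prove this by induction on dimension. If every function in the family vanishes identically, there is nothing to prove. Otherwise take a member $f\not\equiv0$. At each zero of $f$, in a chart from a countable atlas, some derivative $\partial^\alpha f$ vanishes and has nonzero gradient. So the zero set lies in countably many connected analytic hypersurfaces, to which the induction hypothesis applies.

Hence $V_m$ is a countable union of compact sets, each contained in an analytically embedded ball inside $V_m$. By Baire's theorem, the preimage of one of them under $\Phi_m$ has an interior point. After shrinking $\Omega_m$, its image lies in one such ball $B_m$. On $\prod_mB_m$ we have $F=0$, some $C_j$ is nonzero, and no $P_i-P_j$ is additive. We may therefore assume that all factors are analytic on balls.

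*The analytic case.* Finite-rank functions with analytic factors form an integral domain closed under partial derivatives. We use a standard argument of differential algebra. Choose a nontrivial relation with the fewest nonzero coefficients. It has at least two, say $c_1$ and $c_2$.

Apply a partial derivative $\partial$, and eliminate $e^{k_1}$ between the result and the original relation. The new relation is shorter, so its coefficients vanish. In particular,

$$c_1(\partial c_2+c_2\,\partial k_2)=c_2(\partial c_1+c_1\,\partial k_1).$$

This holds for every $\partial$. On a box where $c_1c_2\ne0$, it gives $e^k=\text{const}\cdot c_1/c_2$ with $k=k_2-k_1$.

By analyticity, $k$ is not additive on this box. So for some block $u$, with $y$ denoting the remaining blocks, a difference $k(u,y)-k(u,\tilde y)$ is nonconstant in $u$. By continuity, the functions $k(u,\cdot)$ take uncountably many values modulo constants. For every $n$, some $n$ of them are therefore linearly independent over $\mathbb Q$ modulo constants.

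However, all $k(u,\cdot)$ and $e^{k(u,\cdot)}$ lie in the field generated by the finitely many factors of $k,c_1,c_2$ that depend on $y$. For large $n$ this contradicts Ax's theorem. ∎

*Proof of Theorem 1(ii).* A local symmetry gives a two-term relation that violates (5). If $\phi\ne\tilde\phi$, we first shrink the domain so that their images are disjoint.

Conversely, suppose there is no local symmetry and (5) fails. Freeze any non-private blocks of $\Omega$ at a point where some coefficient is nonzero. The restricted maps are readouts, and the exponents $\log h_s\circ\phi_j$ have finite rank. No two exponents differ by an additive function on a box, since that would be a local symmetry. Lemma 3 gives a contradiction. ∎

### A.4 Proof of Theorem 2

**Theorem 2 (full statement).** *In addition to the conclusions in Section 4.2, preimages of connected sets under $\phi$ are connected. There are positive product functions $J_e$ on $\mathcal Z'$ with $p'_e=J_e\cdot(p_e\circ\phi)$. Put*

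$$V=\operatorname{diag}(J_e)\,(W\circ\phi).$$

*On a dense subset of $\mathcal Z'$, the matrices $V$ and $W'$ have the same column space, and their core submatrices have rank $K$. If $d'=d$, then $J_e=|\det D\phi|$ for every $e$.*

*Proof. Step 1: one domain for all cohorts.* Adjoin $\xi_{em}$ to the private block of modality $m$, and let $\Xi_e$ be the domain of $(\xi_{em})_m$. The possible records of cohort $e$ are the points of $\prod_m\mathcal X_{em}$ whose decoded shared coordinates agree. This set is closed and is the support of the observed law, so it is the same in both models. The maps $g_{em}^{-1}\circ g'_{em}$ therefore assemble into a modality-wise diffeomorphism

$$\psi_e:\mathcal Z'\times\Xi'_e\to\mathcal Z\times\Xi_e$$

with modality-wise inverse.

Let $\Omega=\mathcal Z'\times\prod_e\Xi'_e$, and let $\phi_e:\Omega\to\mathcal Z$ be the $\mathcal Z$-component of $\psi_e(z',\xi'_e)$. It is a readout by Lemma 1. Change of variables and continuity give

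$$p'_e(z')=J_e(\omega)\,p_e(\phi_e(\omega))\quad\text{on }\Omega.\tag{7}$$

Here $J_e$ is $|\det D\psi_e|$ times a ratio of densities of private variations, so it is a positive product function.

*Step 2: eliminating the second mechanism.* Start from any box in $\Omega$. Shrink it, one pair of cohorts at a time, to a box $O$ on which any two maps $\phi_e$ either coincide or have disjoint images. This partitions the cohorts into groups $H$, each with a common map $\phi_H$. The independence condition in (A2) holds on a dense open set, and readouts are open. We may therefore also arrange that it holds throughout every $\phi_e(O)$.

Choose $\omega_0\in O$ at which the rank of $W'$ is maximal over $O$. By Lemma 2, any left null vector of $W'$ at $\omega_0$ extends to a finite-rank vector $\lambda$ with $\lambda^\top W'=0$ on $O$. Then $\sum_e\lambda_ep'_e=\lambda^\top W'h'=0$, and (7) becomes

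$$\sum_H\sum_s\Big(\sum_{e\in H}\lambda_eJ_e\,(w_{es}\circ\phi_H)\Big)(h_s\circ\phi_H)=0 .$$

The coefficients have finite rank, so freeness yields

$$\sum_{e\in H}\lambda_eJ_e\,(w_{es}\circ\phi_H)=0\qquad\text{for all }H,s.\tag{8}$$

*Step 3: there is only one group.* We work at $\omega_0$. Since $K'<K+1$, some nonzero left null vector of $W'$ is supported on the core. Apply (8) to a group that meets its support. Any $K$ core rows of $W$ are independent, so that group contains the whole core, and all $K+1$ core entries of the vector are nonzero.

The same holds for every nonzero left null vector of $W'_{\rm c}$. A null space of dimension two would contain a nonzero vector with a zero entry, so the null space has dimension one. Thus $W'_{\rm c}$ has rank $K$, and $K'=K$.

For a cohort $f$ outside the core, there is now a left null vector supported on the core and $f$, with $\lambda_f=1$. If $f$ belonged to another group, (8) would give $J_f\,(w_{fs}\circ\phi_f)=0$, contradicting positivity. So all $\phi_e$ agree on $O$. The initial box was arbitrary, so by continuity they agree on $\Omega$.

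Each $\phi_e$ depends only on $(z',\xi'_e)$. Their common value $\phi$ therefore depends only on $z'$, and it is a readout on $\mathcal Z'$. By (7), each $J_e$ also depends only on $z'$.

Equation (8) now says that every left null vector of $W'$ at $\omega_0$ annihilates $V$. Both matrices have rank $K$ there, so their column spaces agree. The points $\omega_0$ obtained in this way are dense.

*Step 4: minimal dimension.* For $A\subseteq\mathcal Z$,

$$\psi_0^{-1}(A\times\Xi_0)=\phi^{-1}(A)\times\Xi'_0 .$$

Hence $\phi$ is onto, and preimages of connected sets are connected. As $\phi$ is a submersion, $d'\ge d$. If $d'=d$, its fibres are discrete and connected, so it is a diffeomorphism. It carries $p'_e$ to $p_e$, which gives $J_e=|\det D\phi|$. ∎

### A.5 Proof of Theorem 3

Write $\odot$ for the entrywise product. The odds ratios of a positive matrix are defined in the same way as $\rho_{es}$.

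**Lemma 4.** *Let $A(u),B(v)$ be positive $(K+1)\times K$ matrices, and let $a(u),b(v)$ be positive vectors in $\mathbb R^{K+1}$, with $u$ and $v$ in arbitrary index sets. Suppose that neither the odds ratios of $A(u)$ nor those of $B(v)$ satisfy a nonzero polynomial equation of degree at most $K(K+1)$. If*

$$\det[A(u)\odot B(v),\ a(u)\odot b(v)]=0\quad\text{for all }u,v,$$

*then at some $(u_0,v_0)$ the vector $a\odot b$ is proportional to a column of $A\odot B$.*

*Proof. Step 1: passing to polynomials.* Enlarge the first family by all pairs $(DAD',Da)$ with $D,D'$ positive diagonal, and enlarge the second in the same way. This affects neither the determinant equation nor the conclusion. A positive matrix is determined by its odds ratios up to these scalings. Hence no nonzero polynomial of degree at most $K(K+1)$ now vanishes on all $A(u)$, or on all $B(v)$.

Treat $A$ as a matrix of variables. The equations

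$$\det[A\odot B(v),\ \alpha\odot b(v)]=0\quad\text{for all }v$$

are linear in $\alpha\in\mathbb R^{K+1}$, with coefficients of degree $K$ in $A$. The minors of this system have degree at most $K(K+1)$, so its rank is maximal at some $A(u_0)$. Lemma 2 gives a polynomial solution $\alpha(A)$ with $\alpha(A(u_0))=a(u_0)$.

Next consider the equations $\det[A\odot B,\alpha(A)\odot\beta]=0$, one for each real matrix $A$. They are linear in $\beta$, with coefficients of degree $K$ in $B$, and $b(v)$ solves them at $B=B(v)$. The same argument gives an index $v_0$ and a polynomial solution $\beta(B)$ with $\beta(B(v_0))=b(v_0)$. We have obtained the polynomial identity

$$\det[A\odot B,\ \alpha(A)\odot\beta(B)]=0.\tag{9}$$

By positivity of $a(u_0)$ and $b(v_0)$, no $\alpha_e$ or $\beta_e$ is the zero polynomial.

*Step 2: making two rows equal.* Write $A_e$ for row $e$, and put $C=A\odot B$. For $e\ne f$, substitute

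$$A_e=y\odot A_f,\qquad B_f=y\odot B_e,$$

with $y$ and the remaining rows as independent variables. Then $C_e=C_f$. Subtracting these rows in (9) gives

$$(\alpha_e\beta_e-\alpha_f\beta_f)\det C_{-e}=0,$$

where $C_{-e}$ omits row $e$. The last factor is a nonzero polynomial, so $\alpha_e/\alpha_f=\beta_f/\beta_e$. The two sides share only the variables $y$. Both therefore equal a nonzero rational function $\chi_{ef}(y)$. With entrywise division, this means that

$$\frac{\alpha_e(A)}{\alpha_f(A)}=\chi_{ef}(A_e/A_f),\qquad \frac{\beta_f(B)}{\beta_e(B)}=\chi_{ef}(B_f/B_e)\tag{10}$$

as rational functions of unrestricted $A$ and $B$.

*Step 3: the ratios are monomials.* There are at least three rows. For distinct $0,f,l$, the first identity in (10) gives

$$\chi_{0f}(y)\,\chi_{fl}(\tilde y)=\chi_{0l}(y\odot\tilde y).$$

Apply $y_s\,\partial/\partial y_s$ to the logarithms. The left side becomes a function of $y$ alone, and the right side a function of $y\odot\tilde y$ alone. So both equal a constant $\nu_s$, which is the same for $\chi_{0f}$ and $\chi_{0l}$. This constant is an integer, namely the order of $\chi_{0f}$ along $y_s=0$. Thus $\chi_{0f}(y)=c_fy^\nu$ for every $f\ne0$, and (10) gives

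$$\frac{\alpha_f\beta_f}{\alpha_0\beta_0}=\frac{C_f^{\,\nu}}{C_0^{\,\nu}} .$$

Identity (9) now reads $\det[C,(C_e^{\,\nu})_e]=0$, with the rows of $C$ independent variables. So the $K+1$ functions $y_0,\dots,y_{K-1},y^\nu$ are linearly dependent. Distinct Laurent monomials are independent, and hence $y^\nu=y_s$ for some $s$. Therefore $\alpha_f\beta_fC_{0s}=\alpha_0\beta_0C_{fs}$ as polynomials. Evaluating at $(A(u_0),B(v_0))$ proves the lemma. ∎

*Proof of Theorem 3.* Assumption (A3) implies (A2) by Appendix A.8, so Theorem 2 applies. By its full statement and continuity, $\operatorname{rank}[V,W']\le K$ everywhere.

*Matching columns.* Fix a column $t$ of $W'_{\rm c}$ and any box in $\mathcal Z'$. Freeze all blocks except private blocks 1 and 2, denoted by $u$ and $v$. Since the entries are positive product functions, $V_{\rm c}=A(u)\odot B(v)$ and the chosen column is $a(u)\odot b(v)$.

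As $u$ varies, $\phi$ moves only private block 1, and it covers an open subset of that block. The same holds for $v$ and block 2. The factors $J_e$ cancel from odds ratios, so (A3) supplies the hypothesis of Lemma 4. At some point of the box, the chosen column is therefore proportional to a column of $V_{\rm c}$.

Let $F_s$ be the closed set on which it is proportional to column $s$. The union of the $F_s$ is dense and closed, so it is all of $\mathcal Z'$. The $F_s$ are disjoint on $\phi^{-1}(\mathcal Z^\circ)$. This set is connected by Theorem 2, and it is dense by (A2) and openness of $\phi$. Hence one of the sets, say $F_{\sigma(t)}$, equals $\mathcal Z'$.

*Completion.* We have $w'_{et}=k_tV_{e\sigma(t)}$ for core cohorts $e$, with $k_t$ positive and continuous. Since $W'_{\rm c}$ has rank $K$ somewhere, $\sigma$ is a permutation. On the dense set of Theorem 2, a vector in the common column space is determined by its core entries. So the identity holds there for every cohort, and then everywhere by continuity.

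Now $W'h'=V(h\circ\phi)$, and $V$ has full column rank on a dense set. It follows that $k_th'_t=h_{\sigma(t)}\circ\phi$, and hence

$$p'_e(t,z')=J_e(z')\,p_e\big(\sigma(t),\phi(z')\big).\tag{11}$$

Normalizing over states proves the posterior identity, because $P_e(S\mid X)=P_e(S\mid Z)$ in each model.

If $d'\le d$, then $J_e=|\det D\phi|$ for all $e$. Dividing (11) by its version for cohort 0 gives the identity for the weights. In particular, $U'$ is $U$ with its entries permuted. Equation (11) also shows that $(\sigma(S'),\phi(Z'))$ has the law of $(S,Z)$. Substitution in (3) gives the identity for $T$. All cohorts have the same null sets in $\mathcal Z$, so it holds almost surely in each. ∎

### A.6 Proof of Proposition 1

By Theorem 2, $\phi$ is a diffeomorphism and all $J_e$ are equal. Identify the two latent spaces through $\phi$. The two source weight matrices have rank $K$ everywhere, and their concatenation has rank at most $K$. They therefore have the same column space at every point. In an anchored model this space and $U$ determine each other, so $U$ and $U'$ have the same level sets.

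On one level set, consider the vectors

$$\Big(\frac{p_e(z)}{p_0(z)}\Big)_{e\in\mathcal E_{\rm src}}=\sum_sP_0(s\mid z)\Big(\frac{w_{es}}{w_{0s}}\Big)_{e\in\mathcal E_{\rm src}} .$$

The $K$ normalized columns on the right are constant on the level set and linearly independent. By the anchor condition, they are the vertices of the closed convex hull of the vectors on the left. The left side is common to both models, so the normalized columns agree up to order at every point.

The columns are distinct and continuous, and $\mathcal Z$ is connected. Hence the order is constant. The completion step of Appendix A.5 now applies. ∎

### A.7 Proof of Proposition 2

(i) Let $\tilde p_e$ be the density of $\gamma_e(Z)$ in cohort $e$. Add arbitrary positive continuous densities if necessary, so that $e=0,\dots,K-1$. Put $f=\min_e\tilde p_e/\sum_e\tilde p_e$.

There is a positive product function $\varepsilon<f$. To construct it, choose a continuous proper function $r_I\ge0$ on each block. Choose a continuous nondecreasing $\Psi\ge1$ with $\Psi(t)>1/f$ on the compact set $\{\max_Ir_I\le t\}$. Then take $\varepsilon=\prod_I\Psi(r_I)^{-1}$.

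Set $w'_{ee}=1$, set $w'_{es}=\varepsilon$ for $s\ne e$, and define

$$h'_s=\frac1{1-\varepsilon}\Big(\tilde p_s-\frac{\varepsilon}{1+(K-1)\varepsilon}\sum_e\tilde p_e\Big)>0 .$$

Direct substitution gives $\sum_sw'_{es}h'_s=\tilde p_e$. Composing the measurement maps with $\gamma_e^{-1}$ gives an equivalent model.

Finally, replace $\varepsilon$ by $\delta\varepsilon$ and let $\delta\downarrow0$. The posterior of state $e$ in cohort $e$ is always below one and tends to one. So the posteriors are not unique, even up to permutation.

(ii) For $0<\delta<1$, let $\varepsilon=\delta\min_e(w_{e0}/w_{e1})$, a function of $z^{(1)}$. Replace $w_{e0}$ by $w_{e0}-\varepsilon w_{e1}$, and replace $h_1$ by $h_1+\varepsilon h_0$. All functions remain positive and every $p_e$ is unchanged. The posterior of state 0 decreases strictly with $\delta$. ∎

### A.8 Verification of the assumptions in the examples

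**(A3) implies (A2).** Positive row and column scalings turn $W_{\rm c}$ into the matrix with ones in row 0 and column 0, and $\rho_{es}$ elsewhere. Every positive matrix has such a normal form, so each $K\times K$ minor is a nonzero polynomial in the $\rho_{es}$. Its degree is at most $K$. By (A3) it vanishes on no open set.

**Exponential tilts.** Choose a coordinate $t$ in private block 1 or 2 whose row $\Gamma_t$ is nonzero. Along it, $\rho_{es}$ is a positive multiple of $e^{b_{es}t}$, where

$$b_{es}=\Gamma_t(\kappa_{es}+\kappa_{00}-\kappa_{e0}-\kappa_{0s}).$$

Outside finitely many hyperplanes in $\kappa$, the monomials of degree at most $K(K+1)$ in the $\rho_{es}$ have distinct exponential rates. They are then linearly independent on every interval.

Two columns are proportional only where $K$ affine equations in $\Gamma^\top z$ hold. For almost all parameters, this set is empty or has codimension $K\ge2$. Removing finitely many such sets leaves $\mathcal Z$ connected. Normalizing the cohort densities only rescales rows of $W$, which changes none of these conditions.

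**The mechanism (4).** Put $c_s=s+1$ and $f_s(x)=x^3+c_sx^2$. A local symmetry would give readouts $(x(u),y(v))$ and $(\tilde x(u),\tilde y(v))$, after freezing any shared blocks of their domain, for which

$$\tilde x\tilde y+f_t(\tilde x)\tilde y^2-xy-f_s(x)y^2$$

is additive. Modulo additive functions, this equates two tensors of rank two. Their factor spaces must agree:

$$\operatorname{span}\{1,\tilde x,f_t(\tilde x)\}=\operatorname{span}\{1,x,f_s(x)\},\qquad \operatorname{span}\{1,\tilde y,\tilde y^2\}=\operatorname{span}\{1,y,y^2\}.$$

Comparing degrees gives $\tilde x=\alpha x+\beta$ and $\tilde y=\gamma y+\delta$, with $\alpha\gamma\ne0$. We then compare coefficients.

- The coefficient of $x^3y$ gives $\delta=0$.
- Those of $xy$ and $x^3y^2$ give $\alpha\gamma=\alpha^3\gamma^2=1$, so $\alpha=\gamma=1$.
- Those of $x^2y^2$ and $xy^2$ give $3\beta+c_t=c_s$ and $\beta(c_s+c_t)=0$.

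Hence $\beta=0$ and $s=t$. There is no local symmetry, and Theorem 1(ii) gives (A1).

The two odds ratios have exponential rates $1$ and $-7$ in each coordinate. The numbers $i-7j$ with $i,j\ge0$ and $i+j\le6$ are distinct, so there is no polynomial relation of degree at most six. The columns are never proportional, since that would require both $x+y=0$ and $1-7(x+y)=0$. Thus (A3) holds. ∎
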